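# Can Graph Learning Stop Error Cascades in LLM-based Agents?

Claude

*Autonomous unpublished manuscript*

## Abstract

The GNN planner of Wu et al. matches each step of a plan to the best-scoring neighbor of the previously selected task. This rules out hallucinated edges, but after one wrong selection the correct task may no longer be a candidate. We ask how long such an error cascade must last. Suppose the task graph has $n$ nodes and every node reaches every node in exactly $\gamma$ steps. For Markov plans, we give an explicit GNN under which the unchanged greedy rule recovers in $O(\gamma\sqrt n\log\log n)$ expected steps. This is optimal up to the $\log\log n$ factor for all $6\le\gamma\le n$. For decoders that keep $b$ candidates, the optimal worst-case expected length is $\Theta(\gamma\sqrt n/b)$ over nearly the whole range $b\le\sqrt n$. Finally, width $\sqrt{2n}$ ends every cascade within $2\gamma$ steps, whereas a deterministic beam of width below $\sqrt n$ may never recover.

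## 1 Introduction

A language agent serves a request by splitting it into steps and assigning a task, such as an API call, to each step. Wu et al. [1] place the tasks on a graph whose edges record which task may follow which. Their planner embeds the nodes with a GNN and then walks greedily on the graph, so its output is always a valid walk.

Their case study also shows the price of this guarantee. An ambiguous step sends the planner to a wrong node. The next correct task is not adjacent to that node, so a perfectly clear step is decoded wrongly too. In their example, beam search finds the correct plan. This raises two questions. Can node embeddings lead a lost planner back to the plan? If a beam is used instead, how wide must it be?

A lost planner could guess where the plan will be in $\gamma$ steps and walk there. This guarantees recovery in $\gamma n$ expected steps. We show that the correct dependence on the graph size is $\sqrt n$. Our contributions are as follows.

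1. **Cascade Formulation:** We model recovery as a pursuit problem on a directed graph, in which the pursuer must move at every step and a beam may branch.

2. **Lower Bounds:** On suitable graphs, every decoder of width $b\ll\sqrt n$ needs $\Omega(\gamma\sqrt n/b)$ steps. A shallow SGC on orthonormal features needs $\Omega(n)$ steps on every regular graph of bounded degree.

3. **Matching Algorithms:** A max-aggregation GNN meets the lower bound for $b=1$ up to a factor $\log\log n$. A branching beam meets it up to a constant. The width needed for guaranteed recovery is determined within a factor $\sqrt2$.

The closest earlier results concern the game of cops and robbers, notably Erde's proof of the weak Meyniel conjecture [2]. Appendix A compares them with ours.

## 2 Preliminaries

### 2.1 Task Graphs and Plans

A task graph is a directed graph $G=(V,E)$ with at most $n$ nodes, where $n\ge2$. Loops are allowed, and $\mathcal N(\cdot)$ denotes out-neighbors.

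The graph has *exponent at most $\gamma$* if there is a walk with exactly $\gamma$ edges from every node to every node. Walks of every greater length then exist too. A finite exponent exists precisely when $G$ is strongly connected and aperiodic, and otherwise recovery can be impossible. If every node has a loop, the exponent is the diameter.

A *plan* is a walk $t_0,t_1,\dots$ that does not depend on the decoder's random choices. It is *Markov* if it is generated by a transition matrix $M$ supported on $E$. Throughout,
$$K=\lceil\log_2(1+\ln n)\rceil,\qquad T=K\gamma .$$

### 2.2 The Current GNN-based Solution

Given node embeddings $\mathbf h_v$ and step embeddings $\mathbf x_i^{\rm step}$, the planner of [1] selects
$$v_i=\arg\max_{v\in\mathcal N(v_{i-1})}\langle \mathbf h_v,\mathbf x_i^{\rm step}\rangle .\tag{1}$$
The first node is chosen from the whole graph. The node embeddings come from a parameter-free SGC or from a trained network such as GraphSAGE.

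## 3 Cascade Formulation and Insights

### 3.1 Graph Formulation of Error Cascades

We isolate the effect of one error. Step $0$ is ambiguous and leaves the planner at an arbitrary node $v_0$. Every later step identifies its task, so that $\mathbf x^{\rm step}_i=\mathbf e_{t_i}$ is a standard basis vector. Linearly independent task embeddings reduce to this case by a linear map.

A *decoder of width $b$* starts from $B_0=\{v_0\}$. After seeing $t_1,\dots,t_i$, it chooses a nonempty set
$$B_i\subseteq\mathcal N(B_{i-1}),\qquad |B_i|\le b .$$
It knows $G$ and may use memory and randomness. Rule (1) has width one. For beam search, $B_i$ is the set of end nodes of the retained paths. The *cascade length* is
$$\tau=\min\{i:\ t_i\in B_i\}.$$
From time $\tau$ on, the decoder can follow the plan exactly.

### 3.2 Failures of Recovery: Theoretical Insights

**Does shallow smoothing suffice?** With features $\mathbf e_v$, an $r$-layer SGC gives $\langle\mathbf h_v,\mathbf e_t\rangle=0$ whenever $v$ and $t$ are at undirected distance greater than $r$. The case $r=0$ is retrieval by text alone.

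**Proposition 1.** *(Shallow smoothing recovers slowly)* Let $G$ have exactly $n$ nodes, each of in-degree and out-degree $d$. Let the plan be a simple random walk, and let $v_0$ be uniform and independent of it. Suppose scores vanish beyond undirected distance $r$, and (1) breaks ties uniformly at random. Then
$$\mathbb E\tau\ge \frac{n}{2d(2d+1)^r}-1 .$$

The proof is in Appendix B.1.

**What can no decoder avoid?** The next bound holds for all embeddings, architectures and search rules.

**Theorem 1.** *(Long cascades are unavoidable)* There is an absolute constant $c>0$ with the following property. For all $6\le\gamma\le n$, there are a task graph of exponent at most $\gamma$, a Markov plan and a node $v_0$ such that every decoder of width $b$ has
$$\mathbb E\tau\ge\frac\gamma5\Big(\frac{c\sqrt n}{b}-1\Big).$$

In the construction, the plan picks one of about $\sqrt n$ branches every $\Theta(\gamma)$ steps, and each wrong node can intercept at most three of them. The proof is in Appendix B.2.

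## 4 Stopping Cascades with GNNs and Beams

### 4.1 Motivations

Guessing the endpoint $t_T$ costs up to $\ln n$ nats of information. Imagine instead a second walk, drawn from the same distribution as the plan and conditioned to share its endpoint. The two walks build up at most $\ln n$ nats of mutual information. By symmetry, at most half of it comes from the second walk anticipating the first. A decoder that imitates the second walk observes the plan as it goes, so it pays only for that half. It therefore succeeds with probability about $n^{-1/2}$. Lemma 1 in Appendix B.3 makes this precise.

### 4.2 A GNN for Greedy Decoding

The decoder just described uses memory, randomness and a clock. For Markov plans, fixed node embeddings can replace all three. Let $\delta=1/(T\sqrt{en})$, and define
$$\mathbf h_u^{(0)}=\mathbf e_u,\qquad \mathbf h_u^{(k+1)}=\max\Big(\mathbf e_u,\ M\max_{v\in\mathcal N(u)}\mathbf h_v^{(k)}-\delta\mathbf 1\Big),\tag{2}$$
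with maxima taken coordinatewise. Each layer consists of max aggregation, a shared affine map and a skip connection.

**Theorem 2.** *(Graph learning shortens cascades)* Let $G$ have exponent at most $\gamma$, and let the plan be Markov with matrix $M$. Run (1) with $\mathbf h_v=\mathbf h_v^{(T)}$ and any tie-breaking rule. Then for all $v_0$ and $t_0$,
$$\mathbb E\tau\le\gamma K\sqrt{en},$$
and $v_i=t_i$ for every $i\ge\tau$.

The proof is in Appendix B.4.

**Example 1.** Take a regular graph of bounded degree with $\gamma=O(\log n)$, such as a two-sided spectral expander. In the setting of Proposition 1, an SGC of constant depth has expected cascade length $\Omega(n)$. The network (2) has $O(\sqrt n\log n\log\log n)$. The two planners use the same rule and the same step embeddings.

### 4.3 Beam Decoding

Running $b$ independent decoders divides the waiting time by about $b$, but keeps the factor $K$. We remove this factor by running many overlapping attempts, each of which branches only near its end.

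**Theorem 3.** *(The optimal trade-off between width and length)* Let $G$ have exponent at most $\gamma$. For every $b\ge1$ there is a randomized decoder of width $b$ such that, for every plan and every $v_0$,
$$\mathbb E\tau\le\gamma K\Big(1+\frac{\sqrt{en}}b\Big).$$
If $b\ge5K$, there is one with
$$\mathbb E\tau=O\Big(\gamma K+\frac{\gamma\sqrt n}{b}\Big).$$

The plan need not be Markov here. Together with Theorem 1, this shows that the optimal worst-case expected cascade length is $\Theta(\gamma\sqrt n/b)$ whenever $n$ is large, $6\le\gamma\le n$ and $5K\le b\le\sqrt n/K$. The proof is in Appendix B.5.

At width of order $\sqrt n$, recovery becomes certain, and the width required does not depend on $\gamma$.

**Theorem 4.** *(The threshold for guaranteed recovery)*

(a) On every task graph of exponent at most $\gamma$, a deterministic decoder of width $\lfloor\sqrt{2n}\rfloor$ has $\tau\le2\gamma$ for every plan and every $v_0$.

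(b) If $n$ is the square of an odd prime, there is a task graph of exponent at most $4$ on which every deterministic decoder of width less than $\sqrt n$ has $\tau=\infty$ for some plan.

The proof is in Appendix B.6.

## 5 Conclusions

Confining a planner to the task graph turns one ambiguous step into a cascade of errors. With the best decoder, the worst-case expected length of this cascade grows as the square root of the graph size. For Markov plans, message passing nearly attains this rate without changing the greedy rule.

**Limitations:** The results are theoretical and concern long plans, whereas the plans in [1] have only a few steps. They apply to decoders that read one step at a time, since a decoder that sees $\gamma$ steps ahead recovers within $\gamma$ steps. The decoder of Theorem 3 comes from the minimax theorem, and we do not claim that it is efficient. A factor of at most $O(\log\log n)$ remains open for $b<5K$ and for $\sqrt n/K<b<\lfloor\sqrt{2n}\rfloor$.

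## A Related Works and Discussions

### A.1 Error Propagation

Compounding errors are classical in imitation learning [11], as is the loss of the correct path in list decoding of convolutional codes [12]. Gui and Shen [13] analyze the cost of one wrong answer under logical constraints, and Hao et al. [14] repair completed plans with a GNN. We know of no earlier bounds on the recovery time of rule (1), or on the beam width needed for recovery on an arbitrary directed graph.

### A.2 Cops and Robbers

A width-one decoder is a cop who must move, and a Markov plan is a "drunk" robber. Komarov and Winkler [3] catch a simple random walk on a connected undirected graph in expected time $n+o(n)$. Adding loops so that the cop may wait, Theorem 2 gives $O(D\sqrt n\log\log n)$ for diameter $D$. It also covers directed graphs and arbitrary chains.

Erde [2] proves that $O(n^{1-\varepsilon})$ cops suffice on connected undirected graphs for every $\varepsilon<1/4$. For small diameter he obtains $\sqrt n$ up to a polylogarithmic factor. Our Lemma 1, combined with minimax and a union bound over walks, yields bounds of the same kind. We have compared only with his stated results, so the idea of that lemma may well occur in his proof. We claim no priority for it, or for any bound on cop numbers.

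Our contributions beyond these works are the realization by fixed embeddings, the lower bound for all $6\le\gamma\le n$, and the tight bounds of Theorems 3 and 4, which lose no logarithmic factor. The last two use branching, which ordinary cops cannot do. The bound $\sqrt{2n}$ was known for ordinary cops on graphs and digraphs of diameter two, and on bipartite ones of diameter three [5, 6].

### A.3 Sources of the Techniques

The symmetry step in Lemma 1 is a form of the conservation law for directed information [8]. The network (2) performs value iteration, a standard tool for drunk robbers [4]. The decreasing threshold in Theorem 4(a) follows Wagner [5], and its landmarks are inspired by compact routing [9]. Sets with distinct differences, including the parabola in Theorem 4(b), are a known source of lower bounds on cop numbers [7].

## B Supplementary Materials for Theoretical Results

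### B.1 Proof of Proposition 1

Let $U_0=v_0,U_1,\dots$ be a simple random walk independent of the plan. By regularity, each $U_i$ is uniform. Call time $0$ *bad* if $U_0=t_0$. Call time $i\ge1$ bad if some out-neighbor of $U_{i-1}$ is within undirected distance $r$ of $t_i$.

A ball of radius $r$ has at most $(2d+1)^r$ nodes, so each time is bad with probability at most $\varepsilon=d(2d+1)^r/n$. Before the first bad time, all candidates have score zero. We may therefore couple the tie-breaking so that $v_i=U_i\ne t_i$ until then. Hence
$$\mathbb E\tau=\sum_{i\ge0}\Pr(\tau>i)\ge\sum_{i\ge0}\max\big(0,1-(i+1)\varepsilon\big)\ge\frac1{2\varepsilon}-1.\qquad\square$$

### B.2 Proof of Theorem 1

We use the following consequence of [10]. For every $m\ge1$, the set $\{0,\dots,m-1\}$ has a subset of size $\Omega(\sqrt m)$ in which each nonzero integer occurs at most once as a difference.

**Construction.** Put $\ell=\lfloor(\gamma-2)/4\rfloor\ge1$ and $N=\lfloor(n-1)/(2\ell+1)\rfloor\ge1$. Then $N\ell\ge(n-1)/6$. Take a subset as above with $m=N\ell$. Write each of its elements uniquely as $g+N(a-\ell)$, with $0\le g<N$ and $\ell\le a<2\ell$. Let $\Sigma$ be the set of these pairs $(g,a)$, so that $|\Sigma|=\Omega(\sqrt n)$.

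The nodes are the pairs $(x,a)\in\mathbb Z_N\times\{0,\dots,2\ell\}$ and one further node $w$. For every $x$, the edges are:

- $(x,a)\to(x,a-1)$ for $a\ge1$;
- the *jumps* $(x,0)\to(x+g,a)$ for $(g,a)\in\Sigma$;
- $(x,0)\to w$, $\ w\to w$ and $w\to(x,2\ell)$.

Every node reaches $w$, and is reached from $w$, within $2\ell+1$ steps. The loop at $w$ makes the exponent at most $4\ell+2\le\gamma$.

The plan starts at $(0,0)$ and takes a uniformly random jump whenever it is at a node $(x,0)$. Let $v_0$ be any other node.

**One round.** Suppose that $t_i=(x,0)\notin B_i$ and that the plan picks $(g,a)$. The round ends at $(x+g,0)$ after $a+1\le2\ell$ steps. If the decoder recovers during the round, then some $u\in B_i$ has a walk of length $a+1$ to $(x+g,0)$. We claim that each $u$ has such a walk for at most three pairs $(g,a)$.

The walk avoids $w$, because reaching $(x+g,0)$ from $w$ takes at least $2\ell+1$ steps. So $u=(y,k)$ for some $y$ and $k$. A jump and the descent after it take at least $\ell+1$ steps, so the walk makes at most one jump.

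- With no jump, $y=x+g$ and $k=a+1$. This determines $(g,a)$.
- With one jump $(g',a')$, we have $a-a'=k$ and $g-g'\equiv y-x\pmod N$. The two pairs differ because $u\ne(x,0)$. The integers encoding them have nonzero difference $(g-g')+Nk$. Given $u$ and $x$, this difference has at most two possible values, and each determines $(g,a)$.

This proves the claim. Given the past, the round therefore succeeds with probability at most $3b/|\Sigma|$. The expected number of failed rounds before recovery is at least $|\Sigma|/(3b)-1$, and each lasts at least $\ell+1\ge\gamma/5$ steps. $\square$

### B.3 One Attempt at Recovery

Let $X=(X_1,\dots,X_T)$ be a walk in $G$ drawn from an arbitrary distribution, and let $Z=X_T$. For $0\le m\le K$, put
$$s_m=T-m\gamma,\qquad H_m=H(Z\mid X_{\le s_m}),$$
with entropy measured in nats. Thus $H_0=0$ and $H_K\le\ln n$.

Fix $0\le m<K$, and write $s=s_m$ and $W=X_{\le s_{m+1}}$. Let $Y$ be a conditionally independent copy of $X$ given $(W,Z)$, and let $P$ be the law of $(X,Y)$. This law is symmetric in $X$ and $Y$. Under it, both walks begin with $W$ and end at $Z$.

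The *$m$-attempt* is the following width-one decoder, which can start at any node.

1. It moves arbitrarily until time $s_{m+1}$, when it has seen $W$.
2. It samples $Y_{\le s}$ from $P(\cdot\mid W)$ and walks to $Y_s$ in exactly $\gamma$ steps.
3. At each time $j>s$, it sees $X_j$, samples $Y_j$ from $P(\cdot\mid Y_{<j},X_{\le j})$ and moves there. If the conditioning event has probability zero, it takes any out-neighbor as $Y_j$.

The moves in step 3 are legal because $Y$ is a walk under $P$. Let $Q$ be the law of $(X,Y)$ produced by this decoder.

**Lemma 1.** We have $\mathrm{KL}(P\|Q)\le D_m:=H_{m+1}-H_m/2$. Moreover, for $1\le k\le K$,
$$\min_{m<k}D_m\le\frac{H_k}{2(1-2^{-k})}.\tag{3}$$
In particular, some $m<K$ has $D_m\le(1+\ln n)/2$, and for this $m$ we have $Q(Y_T=X_T)\ge1/\sqrt{en}$.

*Proof.* Factor both laws in the order $X_{\le s},Y_{\le s},X_{s+1},Y_{s+1},\dots$. The factors for $Y_j$ with $j>s$ agree. Under $Q$, the plan ignores the decoder. Writing $J_j=I(X_{\le j};Y_{\le j}\mid W)$, with all information quantities computed under $P$, we get
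$$\mathrm{KL}(P\|Q)=J_s+\sum_{j>s}I(X_j;Y_{<j}\mid X_{<j}).$$
For $j>s$, the chain rule gives
$$J_j-J_{j-1}=I(X_j;Y_{<j}\mid X_{<j})+I(Y_j;X_{\le j}\mid Y_{<j}).$$
The second term is at least $I(Y_j;X_{<j}\mid Y_{<j})$, which equals the first term by symmetry. Therefore
$$\mathrm{KL}(P\|Q)\le J_s+\tfrac12(J_T-J_s)=\tfrac12(J_T+J_s).$$
By conditional independence, $J_T\le H(Z\mid W)=H_{m+1}$ and $J_s\le I(X_{\le s};Z\mid W)=H_{m+1}-H_m$. This proves the first claim.

Unrolling $H_{m+1}=D_m+H_m/2$ gives $H_k=\sum_{m<k}2^{-(k-1-m)}D_m$. The weights sum to $2(1-2^{-k})$, which proves (3). For $k=K$, the inequality $2^K-1\ge\ln n$ bounds the right side of (3) by $(1+\ln n)/2$.

Finally, $P(Y_T=X_T)=1$, so data processing gives $Q(Y_T=X_T)\ge e^{-\mathrm{KL}(P\|Q)}$. $\square$

### B.4 Proof of Theorem 2

Write $S_k(u,t)=\langle\mathbf h_u^{(k)},\mathbf e_t\rangle$, so that $S_0(u,t)=\mathbb 1[u=t]$. Define
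$$(\mathcal AS)(u,t)=\sum_{t'}M(t,t')\max_{v\in\mathcal N(u)}S(v,t').$$
Then (2) reads $S_{k+1}=\max(S_0,\mathcal AS_k-\delta)$. The operator $\mathcal A$ is monotone and commutes with adding constants. Induction gives
$$0\le S_k\le S_{k+1}\le1,\qquad S_k\ge\mathcal A^kS_0-k\delta .$$

By backward induction, any width-one decoder started from $(v_0,t_0)=(u,t)$ is at $t_T$ at time $T$ with probability at most $(\mathcal A^TS_0)(u,t)$. Lemma 1 therefore gives $\mathcal A^TS_0\ge1/\sqrt{en}=T\delta$ everywhere. It follows that
$$\mathcal AS_T-\delta\ \ge\ \mathcal AS_{T-1}-\delta\ \ge\ \mathcal A^TS_0-T\delta\ \ge\ 0 .$$
Hence, for $u\ne t$,
$$S_T(u,t)\le S_{T+1}(u,t)=(\mathcal AS_T)(u,t)-\delta.\tag{4}$$

Under rule (1), the conditional expectation of $S_T(v_{i+1},t_{i+1})$ given the past is $(\mathcal AS_T)(v_i,t_i)$. By (4), the score rises by at least $\delta$ in expectation at every step before recovery. It stays in $[0,1]$, so $\delta\,\mathbb E\min(\tau,j)\le1$ for every $j$. Thus $\mathbb E\tau\le1/\delta=\gamma K\sqrt{en}$.

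Finally, $S_T(t,t)=1$, while $S_T(v,t)\le1-\delta$ for $v\ne t$. So (1) selects $t_i$ whenever it is a candidate, and the planner stays on the plan after time $\tau$. $\square$

### B.5 Proof of Theorem 3

A *squad* is a decoder that runs for $T$ steps, with width one up to time $s_4=T-4\gamma$ and width at most $K$ afterwards. It *succeeds* if its final set contains $X_T$.

**Lemma 2.** There are absolute constants $c_1>0$ and $n_0$ such that, for $n\ge n_0$, every start node and every law $\mu$ of $X$, some squad succeeds with probability at least $c_1K/\sqrt n$.

*Proof.* Take $n_0$ large enough that $K\ge5$. Put $F=X_{\le s_4}$.

**Step 1: Conditioning.** One of the events $\{\mu(Z\mid F)>n^{-7/8}\}$ and $\{\mu(Z\mid F)\le n^{-7/8}\}$ has probability at least $1/2$. Call it $A$, and let $\nu=\mu(\cdot\mid A)$. At the cost of a factor two, it suffices to treat $\nu$. We use the notation of Appendix B.3 for $\nu$.

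In the first case, $Z$ takes at most $n^{7/8}$ values given $F$, so $H_4\le\frac78\ln n$. By (3), some $m\le3$ has $D_m\le\frac7{15}\ln n$. Fix this $m$.

In the second case, fix the $m$ given by Lemma 1. Here $\nu(Z\mid F)\le n^{-7/8}/\mu(A\mid F)$ and $\mathbb E_\nu[1/\mu(A\mid F)]\le1/\mu(A)\le2$. Hence
$$\mathbb E_\nu\,\nu(Z\mid F)\le2n^{-7/8}.\tag{5}$$

In both cases $\mathrm{KL}(P\|Q)\le(1+\ln n)/2$, and (5) holds whenever $m\ge4$.

**Step 2: Branching.** The squad runs one $m$-attempt until time $s_4$ and then continues it in $K$ independent copies. If $m\ge4$, the copies share $Y^\circ=Y_{\le s_4}$. If $m\le3$, each copy does all of its own sampling, and $Y^\circ$ is empty.

Put $q=Q(Y_T=X_T\mid X,Y^\circ)$. Given $(X,Y^\circ)$ the copies are independent, so the squad succeeds with probability
$$\mathbb E_Q\big[1-(1-q)^K\big]\ge\tfrac12\,\mathbb E_Q\min(1,Kq).\tag{6}$$
Let $C$ be the event $\{q>1/K\}$. If $Q(C)\ge K/\sqrt n$, then (6) proves the lemma. Assume from now on that $Q(C)<K/\sqrt n$.

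**Step 3: The event $C$ is also rare under $P$.** Let $\rho=P(X,Y^\circ)/Q(X,Y^\circ)$. If $m\le3$, then $\rho=1$. If $m\ge4$, then
$$P(Y^\circ\mid X)=P(Y^\circ\mid W,Z)=\frac{P(Y^\circ\mid W)\,P(Z\mid Y^\circ)}{P(Z\mid W)},$$
and therefore
$$\rho=P(Z\mid Y^\circ)\cdot\frac1{P(Z\mid W)}\cdot\prod_{s<j\le s_4}\frac{P(Y_j\mid Y_{<j})}{P(Y_j\mid Y_{<j},X_{\le j})}.$$
We bound the means of these three factors under $P$.

- The first has mean at most $2n^{-7/8}$ by (5), since $(Y^\circ,Z)$ has the law of $(F,Z)$.
- The second has mean at most $n$, since $Z$ takes at most $n$ values.
- The third has mean at most $1$, since its $j$-th term has conditional mean at most $1$ given $(Y_{<j},X_{\le j})$.

By Hölder's inequality, $\mathbb E_P\,\rho^{1/3}\le(2n^{1/8})^{1/3}$. This also holds when $\rho=1$. As $C$ is determined by $(X,Y^\circ)$, Markov's inequality gives
$$P(C)\le P(\rho>n^{1/4})+n^{1/4}Q(C)\le2^{1/3}n^{-1/24}+Kn^{-1/4}.$$

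**Step 4: Conclusion.** Let $C'=\{Y_T=X_T\}\setminus C$. Then $P(C')=1-O(n^{-1/24})$. Data processing gives
$$\mathrm{KL}(P\|Q)\ge P(C')\ln\frac1{Q(C')}-\ln2 .$$
Hence $\ln(1/Q(C'))\le\frac12\ln n+O(1)$. Outside $C$ we have $\min(1,Kq)=Kq$, so (6) is at least $\frac K2Q(C')=\Omega(K/\sqrt n)$. $\square$

*Proof of Theorem 3.* Fix a start node. There are finitely many walks $(X_1,\dots,X_T)$ and finitely many deterministic $T$-step decoders, so von Neumann's minimax theorem applies.

By Lemma 1, some randomized width-one decoder succeeds on *every* walk with probability at least $1/\sqrt{en}$. By Lemma 2, some randomized squad succeeds on every walk with probability at least $c_1K/\sqrt n$. We use the following inequality for $0<p\le1$:
$$\frac1{1-(1-p)^k}\le1+\frac1{pk}.\tag{7}$$

For the first bound, launch $b$ independent width-one decoders every $T$ steps from a node of the current set. By (7), the expected number of launches until a success is at most $1+\sqrt{en}/b$. This also proves the second bound when $n<n_0$.

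For the second bound, put $k=\lfloor b/(5K)\rfloor\ge b/(10K)$. At each time $0,\gamma,2\gamma,\dots$, launch $k$ independent squads from a node of the current set. Let $B_i$ be the union of the sets of the running squads.

At any time, at most $K$ launches are running, and at most four of them are in their wide phase. So $|B_i|\le k(K+4K)\le b$.

Fix the plan, and condition on all random choices of the earlier launches. These determine the start node of the next launch, which then fails with probability at most $(1-p)^k$, where $p=c_1K/\sqrt n$. By (7), the expected number of launches before the first successful one is at most $1/(pk)$. Thus
$$\mathbb E\tau\le T+\frac{\gamma}{pk}\le\gamma K+\frac{10\gamma\sqrt n}{c_1b}.\qquad\square$$

### B.6 Proof of Theorem 4

**Part (a).** Let $b=\lfloor\sqrt{2n}\rfloor$, so that $b(b+3)\ge(b+1)^2>2n$. For $0\le j\le2\gamma$, let $R_j(u)$ be the set of nodes reachable from $u$ in exactly $2\gamma-j$ steps. For $j\le\gamma$, this set is $V$.

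*Landmarks.* Start with $U=V$ and $k=0$, and run the stages $j=2\gamma,2\gamma-1,\dots,\gamma$. In stage $j$, repeat the following while some node $u$ has $|R_j(u)\cap U|>b-k$. Declare $(u,j)$ a landmark, let it *claim* the nodes of $R_j(u)\cap U$, remove them from $U$, and increase $k$ by one.

If $k$ reaches $b$, then at least $(b+1)+b+\dots+2=b(b+3)/2\ge n$ nodes have been claimed, and no further landmark can be created. So $k\le b$ throughout. Let $U_j$ and $k_j$ be the values at the end of stage $j$. Then
$$k_j+|R_j(u)\cap U_j|\le b\quad\text{for every }u.\tag{8}$$

*Walks.* For each landmark $(u,j)$, fix a walk of length $j$ from $v_0$ to $u$, called its *trunk*. It exists because $j\ge\gamma$.

For each $z\in V$, fix a walk $\pi_z$ of length $2\gamma$ from $v_0$ to $z$. If $z$ was claimed by $(u,j)$, choose $\pi_z$ to begin with the trunk of that landmark. This is possible because $z\in R_j(u)$.

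*Decoder.* Put
$$B_j=\{\pi_z(j):z\in R_j(t_j)\}.$$
Since the plan is a walk, $R_j(t_j)\subseteq R_{j-1}(t_{j-1})$, and so $B_j\subseteq\mathcal N(B_{j-1})$. Also $B_0=\{v_0\}$ and $B_{2\gamma}=\{t_{2\gamma}\}$.

It remains to bound the width. Let $j\ge\gamma$. If $z$ was claimed in a stage $j'\ge j$, then $\pi_z$ is still on its trunk at time $j$. Such nodes $z$ contribute at most $k_j$ elements to $B_j$. All other nodes of $R_j(t_j)$ lie in $U_j$, so (8) gives $|B_j|\le b$.

For $j<\gamma$, the same count gives $|B_j|\le k_\gamma+|U_\gamma|$. This is at most $b$ by (8), because $R_\gamma(u)=V$.

**Part (b).** Let $n=p^2$ and $V=\mathbb F_p^2$, with edges $(x,y)\to(x+a,y+a^2)$ for $a\in\mathbb F_p$.

The four steps $a=\sigma/4\pm\alpha$ and $a=\sigma/4\pm\beta$ have total displacement $\big(\sigma,\ \sigma^2/4+2(\alpha^2+\beta^2)\big)$. Every element of $\mathbb F_p$ is a sum of two squares, so the exponent is at most $4$.

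Two distinct nodes have at most one common out-neighbor. Indeed, if $(a-a',a^2-a'^2)$ is a given nonzero vector, then $a-a'\ne0$. So $a+a'$ is determined, and hence so are $a$ and $a'$.

Now fix a deterministic decoder of width $b<p$ and take $t_0\ne v_0$. If $t_i\notin B_i$, then $\mathcal N(B_i)$ contains at most $b$ of the $p$ out-neighbors of $t_i$. Choose $t_{i+1}$ among the others, so that $t_{i+1}\notin B_{i+1}$. This defines a plan with $\tau=\infty$. $\square$
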